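# A Gap Between Rank and Max-Norm That Survives Changing a Few Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro and Shraibman showed that a sign matrix of low dimensional-complexity (sign-rank) can have high max-complexity (margin complexity), and asked whether changing a few entries closes the gap. We show that changing an $\epsilon$ fraction of the entries of an $n\times n$ matrix of dimensional-complexity $d$ cannot in general bring its max-complexity down to $\mathrm{poly}(d,1/\epsilon,\log n)$. For large $d$ and $\epsilon=1/d$, we give explicit matrices, with $\log n=O(\log^5 d)$, whose max-complexity and trace-complexity remain $d^{\Omega(\sqrt{\log d}/(\log\log d)^2)}$. We also show that some matrices of dimensional-complexity at most $2^{(\log\log n)^5}$ keep max-complexity above $n^{1/5}$ unless $n^{2-o(1)}$ entries are changed. The proofs rely on a recent geometric lower bound of OpenAI, in the form stated by Wunderlich. The case of constant $\epsilon$ remains open.

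## 1 Introduction

Suppose a target matrix $Y\in\{\pm1\}^{n\times n}$ is the sign pattern of a matrix of rank $d$. Since rank constraints are hard to optimize over, we might fit $Y$ with a matrix of low max-norm or low trace-norm instead, and accept mistakes on an $\epsilon$ fraction of the entries. How large must the norm be?

In the opposite direction little is lost: a random projection turns a fit of low max-norm into a fit of low rank [2, 3]. Srebro and Shraibman [1, Theorem 7] used tensor exponents of triangular matrices to show that this has no polynomial converse when every entry must be fitted. They left open whether a converse holds once a few entries may be changed, and whether their own examples are close to matrices of low max-norm [1, Section 6].

We first observe that their examples are indeed close to such matrices (Section 3). We then construct different matrices for which the gap persists (Section 4). They have dimensional-complexity at most $d$, and fitting all but an $\epsilon$ fraction of their entries with unit margin requires max-norm, and even normalized trace-norm, at least
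$$(1/\epsilon)^{\Omega(\sqrt{\log d}/\lambda^2)},\qquad \lambda=\log\log(d/\epsilon).$$
This holds whenever $\log d\ge C\lambda^4$ and $\log(1/\epsilon)\ge C\lambda$, for an absolute constant $C$. All entries count equally, and a mistake costs the same whatever its magnitude. By passing to a random submatrix, we also obtain a lower bound that is polynomial in $n$ while $d$ and $1/\epsilon$ are both $n^{o(1)}$ (Section 5).

Our matrices have many levels, and on each level the sign alternates many times in a short interval. We show that the entries of any good fit must grow from one level to the next. Otherwise, random shifted copies of the fit could be glued into an impossibly cheap approximation of a Hadamard matrix.

**Exact Gaps and Robust Lower Bounds** Much larger gaps than that of [1] are now known for exact fitting [4, 5]. Even dimensional-complexity three is compatible with max-complexity $n^{\Omega(1)}$ [6]. Such bounds are certified by a distribution on the entries under which $Y$ is nearly balanced on every submatrix. Changing the heaviest $\epsilon$ fraction of the entries affects at least $\epsilon$ of this distribution, so the direct perturbation of such a certificate proves no more than $O(1/\epsilon)$. Counting does not help either, since there are few matrices of low dimensional-complexity.

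Max-complexity under changes of entries was studied by Linial and Shraibman [7], and a variant for random feature maps by Kamath, Montasser and Srebro [8]. The latter give the general upper bound $(1/\epsilon)^{O(d)}$ for $\epsilon\le1/2$. For approximating polynomial threshold functions by polynomials of low weight, Diakonikolas *et al.* [9] prove lower bounds that are roughly linear in the number of monomials.

The closest work is that of Wunderlich [11], which follows recent progress on matrix rigidity (see [10]). He shows that the Hadamard matrix of order $2^p$ keeps max-complexity $2^{\Omega(p^{1/4})}$ after a third of its entries are changed. This gives no gap of the kind we need, since that matrix has dimensional-complexity at least $2^{p/2}$. We use a variant of his theorem, proved by his method in Appendix A.

The use of prioritized levels to force large weights goes back to Beigel [12] and appears in [4]. Matching parity on a short interval with a low-degree polynomial is from [13, 14]. Our contribution is the construction and a growth argument that tolerates arbitrary mistakes.

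## 2 Preliminaries

**Notation** Logarithms are base two. We write $X\circ X'$ for the entrywise product and $|X|_\infty$ for the largest absolute entry. Polynomials are applied to matrices entrywise. "Large" means larger than an absolute constant.

**Norms** The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV'$, of the largest row norm of $U$ times the largest row norm of $V$. It is a norm, it is at least $|X|_\infty$, it does not increase on passing to a submatrix, and
$$\|X\circ X'\|_{\max}\le\|X\|_{\max}\|X'\|_{\max}.$$
By Grothendieck's inequality, $X$ is $2\|X\|_{\max}$ times a convex combination of rank-one sign matrices [1, Corollary 2]. The trace-norm is $\|X\|_\Sigma=\min_{X=UV'}\|U\|_{\rm Fro}\|V\|_{\rm Fro}$. For $n\times n$ matrices, $\|X\|_\Sigma/n\le\|X\|_{\max}$.

**Complexity with Mistakes** The dimensional-complexity $\mathrm{dc}(Y)$ is the least rank of a matrix with sign pattern $Y$. Let $\mathrm{err}(X;Y)$ be the fraction of entries with $X_{ij}Y_{ij}<1$, and define
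$$\mathrm{mc}_\epsilon(Y)=\min_{\mathrm{err}(X;Y)\le\epsilon}\|X\|_{\max},\qquad \mathrm{tc}_\epsilon(Y)=\min_{\mathrm{err}(X;Y)\le\epsilon}\|X\|_\Sigma/n .$$
At $\epsilon=0$ these are the max-complexity $\mathrm{mc}(Y)$ and the trace-complexity $\mathrm{tc}(Y)$. If a sign matrix $Y'$ differs from $Y$ on at most an $\epsilon$ fraction of the entries, then $\mathrm{mc}(Y')\ge\mathrm{mc}_\epsilon(Y)$ and $\mathrm{tc}(Y')\ge\mathrm{tc}_\epsilon(Y)$. Once mistakes are allowed, the two measures are close:

**Lemma 1.** *For $\epsilon>0$, $\ \frac{\epsilon}{2}\,\mathrm{mc}_{2\epsilon}(Y)\le\mathrm{tc}_\epsilon(Y)\le\mathrm{mc}_\epsilon(Y)$.*

*Proof.* The second inequality follows from $\|X\|_\Sigma/n\le\|X\|_{\max}$. For the first, let $X=UV'$ attain $M=\mathrm{tc}_\epsilon(Y)$, with $\|U\|^2_{\rm Fro}=\|V\|^2_{\rm Fro}=nM$. Each factor has at most $\epsilon n/2$ rows of squared norm above $2M/\epsilon$. Setting these rows to zero affects at most $\epsilon n^2$ entries and leaves max-norm at most $2M/\epsilon$. □

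**Hadamard Matrices** The matrix $H_p$ is indexed by sets $u,v\subseteq[p]$ and has entries $(-1)^{|u\cap v|}$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for large $p$ and any $R\ge1$, if $1\le G_{uv}(H_p)_{uv}\le R$ for at least $9/10$ of the pairs $(u,v)$, then*
$$\log(2R)\cdot\log(2\|G\|_{\max})\ge c_0\sqrt p .$$

The corresponding result of [11, Theorem 1.2] is in terms of the rank and the largest entry of an integer matrix. For our purposes it is essential that $R$ bound only *most* of the entries. The proof is in Appendix A.

## 3 Tensor Exponents of Triangular Matrices

Let $T_n$ have $+1$ on and above the diagonal and $-1$ below it. The examples in [1] are of the form $T_n^{\otimes r}$, with $n$ a power of two. They do not give a gap that survives mistakes.

**Theorem 2.** *Let $n=2^b\ge2$, $Y=T_n^{\otimes r}$ and $0<\epsilon<1$. Some sign matrix $Y'$ differs from $Y$ on at most an $\epsilon$ fraction of the entries and has $\|Y'\|_{\max}\le5\cdot14^r/\epsilon\le5\,\mathrm{dc}(Y)^8/\epsilon$.*

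*Proof.* Index $T_n$ by $b$-bit strings. The *depth* of an entry is the first position at which its two indices differ, or $b+1$ on the diagonal. Let $B_\ell$ agree with $T_n$ at depth $\ell$ and vanish elsewhere. Up to row signs, $B_\ell$ tests equality between a function of the row and a function of the column. Hence any product $B=B_{\ell_1}\otimes\dots\otimes B_{\ell_r}$ has max-norm at most one, and so does its entrywise absolute value $|B|$.

Put $D=\lceil4r+8\ln(1/\epsilon)\rceil$. Let $Y'$ be the all-ones matrix plus the sum of $B-|B|$ over all tuples with $\sum\ell_i\le D$. The number of such tuples is at most
$$\binom Dr\le8^r(9/8)^D\le2\cdot14^r/\epsilon,$$
which gives the norm bound.

The sign matrix $Y'$ agrees with $Y$ wherever the total depth is at most $D$. A random depth is dominated by the waiting time for a fair coin to show heads. So the remaining entries have density at most $\Pr(\mathrm{Bin}(D,\frac12)<r)\le e^{-D/8}\le\epsilon$.

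Finally, $Y$ contains the Hadamard matrix $T_2^{\otimes r}$, so $\mathrm{dc}(Y)\ge2^{r/2}$ by Forster's theorem [15]. □

## 4 A Gap Between $\mathrm{dc}(Y)$ and $\mathrm{mc}_\epsilon(Y)$

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge4$, $0<\epsilon<1$ and $\lambda=\log\log(d/\epsilon)$, and assume $\log d\ge C\lambda^4$ and $\log(1/\epsilon)\ge C\lambda$. Then there is an explicit $n\times n$ sign matrix $Y$ with $\mathrm{dc}(Y)\le d$, $\log n\le C\log^5(d/\epsilon)$ and*
$$\mathrm{mc}_\epsilon(Y)\ge\mathrm{tc}_\epsilon(Y)\ge(1/\epsilon)^{c\sqrt{\log d}/\lambda^2}.$$

Taking $\epsilon=1/d$ and letting $d$ grow gives:

**Corollary 1.** *For every $r>0$ there are $\epsilon>0$ and an $n\times n$ sign matrix $Y$ such that every sign matrix $Y'$ differing from $Y$ in at most $\epsilon n^2$ entries satisfies $\mathrm{mc}(Y')\ge\mathrm{tc}(Y')>(\mathrm{dc}(Y)\log n/\epsilon)^r$.*

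The theorem also excludes a polynomial converse to [1, Corollary 3], even for a bounded Lipschitz loss. Under the loss $\min(1,\max(0,1-xy))$, some matrix of rank at most $d$ fits $Y$ perfectly. Any $X$ with average loss at most $\epsilon/2$ has $\mathrm{err}(2X;Y)\le\epsilon$, and hence $\|X\|_{\max}\ge\mathrm{mc}_\epsilon(Y)/2$.

### 4.1 The Construction

Fix integers $p,k,L$ with $p$ large, $k\ge4$, $L\ge1$ and $kL\le\sqrt p$. Rows and columns are indexed by tuples $x=(x_1,\dots,x_{2L})$ of subsets of $[8p]$, each of size $4p$. Thus $\log n\le16pL$. The *type* of an entry $(x,y)$ is the vector $t\in\mathbb Z^{2L}$ with
$$t_j=|x_j\cap y_j|-2p .$$
Set $Y_{xy}=\sigma(t)$, where $\sigma(0)=1$ and otherwise
$$\sigma(t)=(-1)^{j+\min(|t_j|,k)}\quad\text{for the largest } j \text{ with } t_j\ne0. \tag{1}$$

**Lemma 2.** $\mathrm{dc}(Y)\le p^{3k}$.

*Proof.* The polynomial $q(a)=a^2\prod_{i=1}^k\big((2i-1)^2-4a^2\big)$ vanishes at zero. At every other integer it has sign $(-1)^{\min(|a|,k)}$. For sufficiently large $\beta$, the matrix
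$$1+\sum_{j=1}^{2L}(-\beta)^jq(t_j) \tag{2}$$
therefore has sign pattern $Y$. Each $q(t_j)$ is a polynomial of degree $2k+2$ in the $8p$ rank-one matrices $\mathbf 1[i\in x_j]\mathbf 1[i\in y_j]$. So the rank of (2) is at most $1+2L(8p+1)^{2k+2}\le p^{3k}$. □

Put $\rho=10\sqrt p$, and call a type *central* if $|t_j|\le\rho$ for all $j$. For a uniformly random entry the coordinates $t_j$ are independent, and by Stirling's formula
$$\Pr(t_j=a)=\binom{4p}{2p+a}^2\Big/\binom{8p}{4p}=\Theta(1/\sqrt p)$$
uniformly for $|a|\le\rho$. Thus **each central type covers at least a $p^{-2L}$ fraction of the entries.**

We can plant the intersection sizes that define $H_p$ along any one coordinate of the type. Let $e_j$ be the $j$th unit vector.

**Lemma 3.** *Let $X$ be a real matrix of the same shape as $Y$, let $t$ be a central type with $t_j=0$, and let $h\in\{0,\dots,p\}$. There is a random $2^p\times2^p$ submatrix $Z$ of $X$ such that each $Z_{uv}$ is distributed as a uniformly random entry of $X$ of type $t+(|u\cap v|-h)e_j$.*

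*Proof.* Choose disjoint sets $E_0,\dots,E_4\subseteq[8p]\setminus[p]$ of sizes $2p-h,\ p,\ p,\ p+h,\ p+h$. Let $x_j$ consist of $u$, $E_0$, $E_3$ and the first $p-|u|$ elements of $E_1$. Let $y_j$ consist of $v$, $E_0$, $E_4$ and the first $p-|v|$ elements of $E_2$. Both sets have size $4p$, and they share $2p+|u\cap v|-h$ elements.

For $i\ne j$, fix any $x_i,y_i$ sharing $2p+t_i$ elements. In each coordinate, apply an independent uniform permutation of $[8p]$ to both sets. Permutations act transitively on pairs of $4p$-sets with a given intersection size, which proves the claim. □

### 4.2 Alternation Forces Growth

The average magnitude of the entries of $X$ may be dominated by its mistakes, so we measure magnitude through tail probabilities. Write $\Pr_t$ for probability over a uniformly random entry of type $t$. Given $X$ and a parameter $A$, define
$$\Phi(t)=\max_{\tau>0}\ \tau^{1/A}\,{\Pr}_t(|X_{xy}|\ge\tau).$$
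Note that $\Phi(t)\le\|X\|_{\max}^{1/A}$.

**Lemma 4.** *There is an absolute constant $c_1>0$ for which the following holds. Let $2\le A\le c_1\sqrt{k/\log^3p}$, and let $X$ satisfy*
$$\mathrm{err}(X;Y)\le p^{-4L},\qquad\|X\|_{\max}\le(p^L/2)^A. \tag{3}$$
*Let $t$ be a central type and $j\in[2L]$ an index such that $t_i=0$ for all $i\ge j$, $\sigma(t)=(-1)^j$ and $\Phi(t)\ge1/2$. Then $\Phi(t+ae_j)>p\,\Phi(t)$ for some integer $a$ with $|a|\le\rho$.*

*Proof.* Assume there is no such $a$. We build a matrix $G$ that violates Theorem 1.

Let $\tau$ attain $\Phi(t)$ and put $\alpha=\Pr_t(|X_{xy}|\ge\tau)$. From $\tau^{1/A}\alpha\ge1/2$ and $\tau\le\|X\|_{\max}$ we get $\tau\ge2^{-A}$ and $\alpha\ge p^{-L}$. Our assumption gives
$${\Pr}_{t+ae_j}(|X_{xy}|\ge\tau z)\le p\,\alpha\,z^{-1/A}\qquad(|a|\le\rho,\ z>0). \tag{4}$$
By (1), and by the hypothesis on $\sigma(t)$ when $a=0$,
$$\sigma(t+ae_j)=(-1)^{j+a}\qquad(|a|\le k). \tag{5}$$

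*A localizing polynomial.* Let $J$ be the least odd integer with $J\ge2\rho/k$, so that $J\le22\sqrt p/k$. With $\mathrm{Ch}_J$ the Chebyshev polynomial of degree $J$, define the polynomial
$$b(a)=\left(\frac{\mathrm{Ch}_J(a/\rho)}{Ja/\rho}\right)^2 .$$
Since $|\mathrm{Ch}_J(\sin\theta)|=|\sin J\theta|\le\min(1,J|\sin\theta|)$, we have
$$b(0)=1,\qquad0\le b(a)\le1\ \text{ for }|a|\le\rho,\qquad b(a)\le\tfrac14\ \text{ for }k\le|a|\le\rho .$$
Put $B=p^{2A}$ and $g=\lceil A\log p\rceil+1$, so that $4^{-g}B\le1/2$.

*Gluing shifted copies.* Let $I$ be the set of integers within $5\sqrt p$ of $p/4$, and let $N=\lceil5/\alpha\rceil$. Then $N|I|\le66\sqrt p/\alpha$. For $h\in I$ and $i\in[N]$, draw independent submatrices $Z^{h,i}$ from Lemma 3, using shift $h$. Writing $s=|u\cap v|$, set
$$G_{uv}=\frac2\tau\sum_{h\in I}(-1)^{j+h}\,b(s-h)^g\sum_{i=1}^NZ^{h,i}_{uv}. \tag{6}$$

Fix $(u,v)$ with $s\in I$. All the types $t+(s-h)e_j$ with $h\in I$ are central. Consider three events.

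1. *Every $Z^{h,i}_{uv}$ has sign $\sigma(t+(s-h)e_j)$.* By (3), $X$ errs on at most a $p^{-2L}$ fraction of any central type. So this event fails with probability at most $N|I|p^{-2L}\le66/\sqrt p$.

2. *Some $i$ has $|Z^{s,i}_{uv}|\ge\tau$.* This fails with probability $(1-\alpha)^N\le e^{-5}$.

3. *The sum $\sum_{h,i}|Z^{h,i}_{uv}|$ is less than $\tau B$.* By (4) and $A\ge2$,
$$\mathbf E\sum_{h,i}\min\big(|Z^{h,i}_{uv}|/\tau,\,B\big)\le66p^{3/2}\int_0^Bz^{-1/A}\,dz\le\frac{132B}{\sqrt p}.$$
If the event fails, the truncated sum on the left is at least $B$. By Markov's inequality, this has probability at most $132/\sqrt p$.

Suppose all three events hold. By (5), each term of (6) with $|s-h|\le k$ is zero or has sign $(-1)^s$. One of these terms has magnitude at least $2$. The remaining terms have total magnitude at most $2\cdot4^{-g}B\le1$, and all the terms together have total magnitude at most $2B$. Hence
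$$1\le G_{uv}(H_p)_{uv}\le2B. \tag{7}$$

For uniform $u,v$, the variable $s$ has mean $p/4$ and variance $3p/16$, so $\Pr(s\notin I)\le3/400$. The expected fraction of pairs satisfying (7) thus exceeds $9/10$ for large $p$. Fix a choice of the $Z^{h,i}$ for which the fraction is at least $9/10$.

*The norm of $G$.* The matrix with entries $(s-h)/\rho$ has max-norm at most $2p/\rho=\sqrt p/5$. The absolute coefficients of $\mathrm{Ch}_J$ sum to at most $3^J$. So the matrix $b(s-h)$ has max-norm at most $p^J$, and
$$\|G\|_{\max}\le2^{A+1}\,N|I|\;p^{Jg}\,\|X\|_{\max}.$$
Since $L\le\sqrt p/k$,
$$\log(2\|G\|_{\max})=O(AL\log p+Jg\log p)=O\big(A\sqrt p\,\log^2p\,/k\big).$$
Also $\log(4B)=O(A\log p)$. The product of these two logarithms is $O(A^2\sqrt p\log^3p/k)=O(c_1^2\sqrt p)$. For small enough $c_1$, this contradicts Theorem 1 with $R=2B$. □

### 4.3 Accumulating the Growth

**Lemma 5.** *If $2\le A\le c_1\sqrt{k/\log^3p}$ and $\delta\le p^{-4L}$, then $\mathrm{mc}_{\delta}(Y)>(p^L/2)^A$.*

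*Proof.* Suppose some $X$ satisfies (3). The zero type is central, so taking $\tau=1$ gives $\Phi(0)\ge1-p^{-2L}\ge1/2$.

Let $0\le i<L$, and let $t$ be a central type supported on the first $2i$ coordinates, with $\Phi(t)\ge1/2$. One of $j=2i+1$ and $j=2i+2$ satisfies $(-1)^j=\sigma(t)$. For this $j$, Lemma 4 gives a central type $t'$ supported on the first $2i+2$ coordinates, with $\Phi(t')>p\,\Phi(t)$.

After $L$ steps we reach a type with $\Phi>p^L/2\ge\|X\|_{\max}^{1/A}$, which is impossible. □

*Proof of Theorem 3.* Choose
$$p=\lceil\log^4(d/\epsilon)\rceil,\quad k=\left\lfloor\frac{\log d}{3\log p}\right\rfloor,\quad L=\left\lfloor\frac{\log(1/\epsilon)}{5\log p}\right\rfloor,\quad A=c_1\sqrt{\frac k{\log^3p}} .$$
Then $4\lambda\le\log p\le5\lambda$ and $kL\le\sqrt p$. If $C$ is large enough, the hypotheses ensure that $p$ is large, $k\ge4$, $L\ge1$, $\epsilon\le2^{-20}$ and
$$A\ge\frac{c_1\sqrt{\log d}}{62\lambda^2}\ge80 .$$

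Lemma 2 gives $\mathrm{dc}(Y)\le d$, and $\log n\le16pL\le C\log^5(d/\epsilon)$. We also have $p^{-4L}\ge\epsilon^{4/5}\ge2\epsilon$ and $p^L/2\ge\epsilon^{-1/10}/2\ge\epsilon^{-1/20}$. By Lemmas 1 and 5,
$$\mathrm{tc}_\epsilon(Y)\ge\tfrac\epsilon2\,\mathrm{mc}_{2\epsilon}(Y)\ge\epsilon^{2-A/20}\ge\epsilon^{-A/40}.\qquad\square$$

## 5 A Gap Polynomial in the Size of the Matrix

The matrices of Theorem 3 are much larger than their max-complexity. We can shrink them by sampling, at the price of explicitness. The argument is the exhaustive sampling method familiar from testing dense graphs [16].

**Theorem 4.** *Let $n$ be large and $\gamma=(\log\log n)^{-1/3}$. There is an $n\times n$ sign matrix $\hat Y$ with $\mathrm{dc}(\hat Y)\le2^{(\log\log n)^5}$ such that every sign matrix $Y'$ differing from $\hat Y$ in at most $n^{2-\gamma}/4$ entries has $\mathrm{mc}(Y')>n^{1/5}$.*

*Proof.* Apply Theorem 3 with $d=2^{(\log\log n)^5}$ and $\epsilon=n^{-\gamma}$. Here $\lambda\le\log\log n$, so the hypotheses hold. We obtain a matrix $Y$ of order $n_0$, with $\log n_0=O(\log^5n)$ and
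$$\mathrm{mc}_\epsilon(Y)\ge n^{c(\log\log n)^{1/6}}>n .$$

Put $\delta=\epsilon/4$, $D=\lceil20n^{2/5}\ln n\rceil$, $\Gamma=\{\pm1\}^D$ and $s=\lceil D/\delta^2\rceil\le n$. We use a standard consequence of Hoeffding's lemma:

$(*)$ Given $|\Gamma|$ functions with values in $[0,1]$ and at least $s$ independent samples, the largest excess of a true mean over the corresponding sample mean has expectation at most $\sqrt{\ln|\Gamma|/(2s)}\le\delta$.

For a map $f$ from the rows of $Y$ to $\Gamma$, let
$$\mathrm{val}(f)=\mathbf E_y\min_{v\in\Gamma}\ {\Pr}_x\big(Y_{xy}\langle f(x),v\rangle<1\big).$$
A matrix of inner products of vectors from $\Gamma$ has max-norm at most $D\le n$. Hence $\mathrm{val}(f)>\epsilon$ for every $f$.

Draw rows $x_1,\dots,x_n$ and columns $y_1,\dots,y_n$ independently and uniformly, and put $\hat Y_{ij}=Y_{x_iy_j}$. Then $\mathrm{dc}(\hat Y)\le d$. Define $\widehat{\mathrm{val}}(f)$ like $\mathrm{val}(f)$, with $x$ and $y$ ranging over the sample. By $(*)$, its expectation exceeds $3\delta$. Replacing one sampled row or column changes it by at most $1/n$, so McDiarmid's inequality gives
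$$\Pr\big(\widehat{\mathrm{val}}(f)\le2\delta\big)\le e^{-\delta^2n}.$$

Any list of $s$ pairs $(y,v)$ defines a map $f$: assign to each row the first vector of $\Gamma$ that makes the fewest mistakes against the list. There are at most $(n_02^D)^s=\exp(n^{4/5+o(1)})$ such maps, whereas $\delta^2n=n^{1-o(1)}$. Fix a sample for which all of them have $\widehat{\mathrm{val}}(f)>2\delta$.

Now suppose $Y'$ differs from $\hat Y$ on at most a $\delta$ fraction of the entries and has $\mathrm{mc}(Y')\le n^{1/5}$. Replace each vector in an optimal factorization by its signs with respect to $D$ random hyperplanes. For each entry and each hyperplane, the product of the two signs has correlation at least $\frac2\pi n^{-1/5}$ with $Y'_{ij}$. Hoeffding's inequality and a union bound give $u_i,v_j\in\Gamma$ with $Y'_{ij}\langle u_i,v_j\rangle\ge1$ for all $i,j$.

Form a list by drawing $s$ of the pairs $(y_j,v_j)$ independently, and let $f$ be the map it defines. On the list, $f(x_i)$ makes no more mistakes than $u_i$. By $(*)$, its expected mistake rate against all $n$ pairs is at most that of $u_i$ plus $\delta$. Averaging over $i$ gives $\mathbf E\,\widehat{\mathrm{val}}(f)\le2\delta$, contradicting the choice of the sample. □

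## 6 Discussion

When mistakes are allowed and factors polynomial in $1/\epsilon$ and $\log n$ are ignored, the trace-norm and the max-norm become equivalent for fitting sign matrices (Lemma 1). Theorem 3 shows that the rank remains superpolynomially more expressive than both. The difference cannot be attributed to the convexity of a surrogate loss or to a skewed distribution on the entries, since neither is present here.

**Open Issues** Our lower bounds require $\epsilon\to0$ and $d\to\infty$, and their constants are far too small to be of numerical use. We do not know whether $\mathrm{mc}_\epsilon(Y)$ is polynomial in $\mathrm{dc}(Y)$ for each fixed $\epsilon$. Nor do we know whether, for fixed $d$, the exponent of $1/\epsilon$ can be bounded independently of $d$.

There is also a wide gap between Theorem 3 and the upper bound $(1/\epsilon)^{O(d)}$. Taking $\beta=p^{O(k)}$ in (2) shows that our matrices have $\mathrm{mc}(Y)\le p^{O(kL)}\le(1/\epsilon)^{O(\log d)}$. An exponent growing faster than $\log d$ would therefore need a different construction.

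## A Approximating the Hadamard Matrix Within a Bounded Range

We prove Theorem 1. The plan is Wunderlich's [11, Sections 4–6]: a rational approximation to the sign, a cap on multiplicities in a tensor power, averaging of translates, and a reduction to the swap. We carry it out for an arbitrary quotient of low-rank integer matrices, and replace his modular approximation of the reciprocal by an exact identity.

**The Geometric Input** Consider complex tensors with one finite-dimensional factor at each of finitely many *sites* in the plane. A *wire* with $a$ labels is the tensor $\sum_{i=1}^ae_i\otimes e_i$ on two sites. We use the following result of OpenAI without proof. Parts 1–3 are the rules listed in [11, Section 3]. Part 4 is [11, Lemma 3.1] with its divisible error term set to zero.

**Theorem 5 (OpenAI, as stated in [11]).** *There is a function $\mathcal P$ on such tensors, with $\mathcal P(0)=-\infty$, satisfying the following.*

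1. *A wire with $a$ labels has value $\log a$ times its length, and $\mathcal P$ is subadditive under tensor products.*
2. *Linear maps at individual sites, including contractions, do not increase $\mathcal P$. Trivial factors and nonzero scalars do not change it.*
3. *For tensors of one format on sites whose convex hull has semiperimeter $\Delta>0$, $\mathcal P(\sum_{i=1}^aT_i)\le\max_i\mathcal P(T_i)+\Delta\log a$.*
4. *Place the two inputs of an operator $X$ on $\mathbb C^{2^\ell}\otimes\mathbb C^{2^\ell}$ at the top corners of a rectangle of height $3$ and width $0<w\le1$, with each output at the corner below its input. If $X$ has entries in $2^{-6\ell}\mathbb Z$ and is within $2^\ell/64$ of the swap in Frobenius norm, then $\mathcal P(X)\ge2\ell\sqrt{9+w^2}-32$.*

Cut this rectangle into three rectangles of height one. For a matrix $Z$ indexed by $x,y\in\mathbb F_2^\ell$, place the diagonal operator $e_x\otimes e_y\mapsto Z_{xy}\,e_x\otimes e_y$ on each of them in the same manner. Let $\pi(Z)$ be the largest of the three values of $\mathcal P$, minus $2\ell$. By part 2, $\pi$ is unchanged by nonzero scaling and by permuting or negating rows and columns.

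**Lemma 6.**

(a) $\pi(\sum_{i=1}^aZ_i)\le\max_i\pi(Z_i)+2\log a$.

(b) $\pi(Z\circ V)\le\pi(Z)+w\log\operatorname{rank}V$.

(c) *If $Z$ depends on only $j$ bits of $x$ and $j$ bits of $y$, and at most an $\eta$ fraction of its entries are nonzero, then $\pi(Z)\le\frac12\log\eta+2jw^2$.*

(d) *If $Z$ has entries in $2^{-\ell}\mathbb Z$ and $|Z-H_\ell|_\infty\le1/200$, then $\pi(Z)\ge\ell w^2/10-11$.*

*Proof.* (a) The semiperimeter is $1+w\le2$.

(b) Write $V_{xy}=\sum_af_a(x)f'_a(y)$ with $\operatorname{rank}V$ terms. Join the top corners by a wire carrying $a$, and apply the two factors at those corners.

(c) The unused bits travel on vertical wires, at cost $2(\ell-j)$. Place a vertical wire of length $1/2$ in the center of the rectangle, labeled by the at most $\eta4^j$ settings of the used bits for which $Z\ne0$. Join each of its ends to the two nearest corners by wires carrying the used bits of $x$ and of $y$. Each end checks that its three labels agree, and one end multiplies by the entry of $Z$. These five wires cost at most
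$$\tfrac12(2j+\log\eta)+j\sqrt{1+4w^2}\le2j+\tfrac12\log\eta+2jw^2 .$$

(d) Conjugate the diagonal operator of $H_\ell$ by $2^{-\ell/2}H_\ell$ on one register. The result adds the other register to that one, and three such additions, alternating between the registers, give the swap.

Let $X$ be the same product with $Z$ in the three diagonal operators. Its entries lie in $2^{-6\ell}\mathbb Z$. Its distance from the swap is at most $1.005^3-1<1/64$ in operator norm, and hence at most $2^\ell/64$ in Frobenius norm. Conjugation and composition are local operations on the stacked rectangles, so
$$6\ell+3\pi(Z)\ge2\ell\sqrt{9+w^2}-32\ge6\ell+0.3\,\ell w^2-32 .\qquad\square$$

**Quotients of Low-Rank Matrices** Put $K=2^{484}$.

**Lemma 7.** *Let $p\ge121$, and let $P,Q$ be $2^p\times2^p$ integer matrices of rank at most $r$, with $1\le Q\le r$ and $|P|\le Q$ entrywise. If the average entry of $H_p\circ P/Q$ is at least $1/2$, then $(K+1)\log(2r+2)>\sqrt p/11$.*

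*Proof.* Set $w=11/\sqrt p$, and suppose that $w(K+1)\log(2r+2)\le1$. Call the $m=4^p$ index pairs *letters*. Keeping $p$ fixed, let $t\to\infty$ through multiples of $m$, and put $\ell=pt$ and $h=Kt/m$. An entry of $H_\ell=H_p^{\otimes t}$ is indexed by a word $z$ of $t$ letters.

For a word of any length, let $F$ be $1$ if no letter occurs more than $h$ times, and $0$ otherwise. Define
$$f(s)=\prod_{\text{letters }a}\big(1-s(1-Q_a)\big)^h,\qquad W(z)=F(z)\,f(1)\prod_{i=1}^t\frac{P_{z_i}}{Q_{z_i}} .$$
Then $W$ is an integer matrix with $|W|_\infty\le f(1)\le r^{Kt}$.

*The cap is cheap.* By Möbius inversion, $F=\sum_{I\subseteq[t]}F_I$, where
$$F_I(z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(z_J).$$
If some letter occurs between $1$ and $h$ times in $z_I$, toggling one of its positions in $J$ cancels the terms in pairs. So $F_I(z)\ne0$ forces $z_I$ to use at most $t/h=m/K$ distinct letters. This happens on at most a $2^mK^{-|I|}$ fraction of the words.

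Since $2pw^2=\frac12\log K$, Lemma 6(c) gives $\pi(F_I)\le m/2$. Lemma 6(a) then gives $\pi(F)\le m/2+2t$.

*Under the cap, division has low rank.* Let $V(z)$ be the sum of the coefficients of $s^0,\dots,s^{Kt}$ in the power series
$$f(s)\prod_{i=1}^t\big(1-s(1-Q_{z_i})\big)^{-1}.$$
When $F(z)=1$, this series is a polynomial of degree at most $Kt$, so $V(z)=f(1)/\prod_iQ_{z_i}$. Thus $W=F\circ P^{\otimes t}\circ V$.

The matrix $V$ is a linear combination of the products $\prod_i(1-Q_{z_i})^{j_i}$ with $\sum j_i\le Kt$. There are at most $2^{(K+1)t}$ of these, each of rank at most $(r+1)^{Kt}$. Hence $\operatorname{rank}(P^{\otimes t}\circ V)\le(2r+2)^{(K+1)t}$, and Lemma 6(b) gives $\pi(W)\le4t$.

*The cap preserves the correlation.* Let $\xi_a=(H_p)_aP_a/Q_a\in[-1,1]$, with average $\mu\ge1/2$, and let $\exp_h(x)=\sum_{j\le h}x^j/j!$. Grouping words by their multiplicities,
$$\mathbf E\Big[F(z)\prod_i\xi_{z_i}\Big]=t!\,[\zeta^t]\prod_a\exp_h(\zeta\xi_a/m).$$
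On the circle $|\zeta|=t/\mu$, each argument $x=\zeta\xi_a/m$ has $|x|\le2h/K$. Therefore
$$|e^{-x}\exp_h(x)-1|\le e^{(1+e)|x|-h}\le e^{-h/2}.$$
So the product equals $e^{\mu\zeta}(1+\theta(\zeta))$, with $\max|\theta|$ exponentially small in $t$ on the circle. By Cauchy's estimate, the expectation differs from $\mu^t$ by at most $t!\,(e\mu/t)^t\max|\theta|=o(\mu^t)$. For large $t$, the average entry $\kappa$ of $H_\ell\circ W$ is thus at least $2^{-t-1}f(1)$.

*Averaging translates.* As in [14], for uniform $a,b\in\mathbb F_2^\ell$ the matrix
$$(-1)^{a\cdot y+b\cdot x+a\cdot b}\,W_{x+a,\,y+b}$$
has expectation $\kappa H_\ell$. Its entries have magnitude at most $2^{t+1}\kappa$, and its value of $\pi$ is $\pi(W)$. Let $S$ be a sum of $8^t$ independent copies. Lemma 6(a) gives $\pi(S)\le10t$.

By Hoeffding's inequality, an entry of $S/(8^t\kappa)$ differs from that of $H_\ell$ by more than $1/1000$ with probability $\exp(-\Omega(2^t))$. There are only $4^{pt}$ entries, so for large $t$ we can fix $S$ with no such entry.

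Since $8^t\kappa\le8^tr^{Kt}=o(2^\ell)$, some integer multiple of $2^{-\ell}$ is within a factor $1+o(1)$ of $1/(8^t\kappa)$. Scaling the integer matrix $S$ by this number gives a matrix to which Lemma 6(d) applies. We obtain $10t\ge12.1\,t-11$, which is false for large $t$. □

*Proof of Theorem 1.* Let $M=\|G\|_{\max}\ge1$. We may assume $R\le M$. Following Newman [17], put
$$\varphi(z)=\prod_{j=0}^{\lceil\log R\rceil}(z+2^j)^2,\qquad P_0=\varphi(G)-\varphi(-G),\qquad Q_0=\varphi(G)+\varphi(-G).$$
Then $Q_0\ge1$ and $|P_0|\le Q_0$ at every entry. For $1\le z\le R$, one of the powers $2^j$ lies in $[z,2z]$, so $\varphi(-z)\le\varphi(z)/9$. Hence $H_p\circ P_0/Q_0$ is at least $0.8$ on nine tenths of the entries, and its average is at least $0.62$.

Both $P_0$ and $Q_0+\frac1{50}$ have max-norm at most
$$M_1=1+2(3M)^{2(\lceil\log R\rceil+1)}.$$
Write each as $2M_1$ times a convex combination of rank-one sign matrices, and sample $r=O(M_1^2p)$ terms from it. By Hoeffding's inequality and a union bound, there are sums $P,Q$ of $r$ rank-one sign matrices with
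$$\Big|\tfrac{2M_1}{r}P-P_0\Big|_\infty\le\tfrac1{100},\qquad\Big|\tfrac{2M_1}{r}Q-Q_0-\tfrac1{50}\Big|_\infty\le\tfrac1{100}.$$
These integer matrices satisfy $1\le Q\le r$, $|P|\le Q$ and $|P/Q-P_0/Q_0|_\infty\le0.04$. Lemma 7 gives $\log(2r+2)=\Omega(\sqrt p)$. Since $\log(2r+2)=O(\log(2R)\log(2M)+\log p)$, the theorem follows. □
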